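\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Nearly Proportional Rewards for Large Crowds of Small Agents\\ in Information Propagation with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sponsor with a fixed budget wants the agents in a social network to work on a task and to invite one another. The mechanism of Zheng, Ge, Li and Zhao (2024) gives them these incentives, but on deep networks it hands almost the whole budget to a vanishing fraction of the agents. We ask whether such a pyramid is unavoidable, and show that it is not when the agents are individually small. Our mechanism is incentive compatible and asymptotically budget balanced on all directed networks. It is also Sybil-proof against fake identities invited by the attacker or by all of her inviters. Given a parameter $n$, on every network with contributions at most $1$ and total contribution at least $n$, the agents' total shortfall from their proportional shares is an $O(n^{-1/6})$ fraction of the budget. No upper bound on the size or depth of the network is needed. Conversely, every incentive compatible mechanism with nonnegative rewards within the budget has worst-case shortfall $\Omega(n^{\alpha-1})$ on these networks for each $\alpha<\alpha^*$, where $\alpha^*\approx0.7365$ solves $\sin(\pi\alpha)=\alpha$. The best shortfall therefore decays polynomially. Its exact exponent remains open.
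\end{abstract}

\section{Introduction}

Referral rewards let a sponsor reach workers whom she could never contact herself, as the DARPA network challenge demonstrated~\cite{pickard}. When the budget is fixed, the most natural way to divide it is in proportion to the work done. Under that rule, however, every newcomer lowers the pay of the person who invited her, so nobody invites. Zheng, Ge, Li and Zhao~\cite{zheng} restore the incentive with their Propagation Reward Distribution Mechanism (PRDM), which serves the layers of the network in order of their distance from the sponsor. With a parameter $c_s$, the agents beyond the first $k$ layers together receive at most a fraction $c_s/(c_s+M_k)$ of the budget, where $M_k$ is the contribution of those $k$ layers. On a long path of identical workers, almost all the money thus goes to a vanishing fraction of them, whatever $c_s$ is.

In this paper we ask: \emph{can a budgeted mechanism that makes inviting a dominant strategy give equal pay for equal work?}

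There is a good reason to expect a negative answer. An agent who would earn $\rho$ by inviting nobody must earn at least $\rho$ however large a crowd she brings. If the last agent of every path were paid her proportional share, the first $m$ agents of a long path would be owed $1+\frac12+\dots+\frac1m$ budgets. But this argument only shows that \emph{someone} must be underpaid. The difficulty is to choose, in every network at once, a small set of agents to underpay, so that these obligations stay small in every network that can grow from it.

We show that this can be done. Define the \emph{shortfall} as the total amount by which rewards fall below proportional shares, as a fraction of the budget. Our results are the following.
\begin{itemize}
\item We introduce the Quota Reward Mechanism (QRM). On all directed networks and for all capacities, it is individually rational, within budget, asymptotically budget balanced and incentive compatible. No agent gains from fake identities that are invited by her or by all of her inviters (Theorems~\ref{th:budget} and~\ref{th:sp}).
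\item Given $n$, QRM has shortfall $O(n^{-1/6})$ on all networks with contributions at most $1$ and total contribution at least $n$. With other parameters, its shortfall still tends to $0$ with $n$ if each agent contributes at most $1+b/\ln^p(b+2)$. Here $p>5$ is fixed and $b$ is the contribution of the others in the layers up to her own (Theorem~\ref{th:fair}).
\item These restrictions cannot simply be dropped. No individually rational, incentive compatible mechanism within the budget gives \emph{every} agent a constant fraction of her share (Proposition~\ref{pr:all}). For $p=1$, every such mechanism has worst-case shortfall $1$ (Proposition~\ref{pr:big}).
\item Every such mechanism has shortfall $\Omega(n^{-0.264})$ on some tree of at least $n$ agents with unit contributions (Theorem~\ref{th:lower}).
\end{itemize}

\textbf{Related work.} The model, the sponsor's virtual contribution $c_s$ and the use of a commission are taken from~\cite{zheng}, which builds on Shi et al.~\cite{shi}. Neither paper gives a proportionality guarantee. The closest earlier fairness result is the Pachira lottery tree of Douceur and Moscibroda~\cite{dm}, extended in~\cite{zmj}. It resists Sybil attacks and gives every agent a constant fraction of her proportional share. Its solicitation incentive, however, only compares a newcomer joining below the agent with the same newcomer joining elsewhere, and the agent may prefer that the newcomer not join at all. Douceur and Moscibroda also show that their fairness axiom conflicts with a strong solicitation incentive. Proposition~\ref{pr:all} is a quantitative form of that obstruction. The mechanisms of~\cite{emek,df,lv} avoid it by letting the total payment grow with the crowd.

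Dominator trees are a standard tool in diffusion auctions~\cite{chen,gu}. Gu et al.~\cite{gu} pass a fixed reward down this tree and let every agent keep enough to offset the dilution caused by her descendants. On a path their rule gives everything to the first agent. We follow their top-down pattern, and what we add is a system of quotas that makes most of this compensation unnecessary.

Section~\ref{s:model} sets up the model and Section~\ref{s:mech} defines the mechanism. Section~\ref{s:prop} proves its properties, Section~\ref{s:disc} proves the negative results, and Section~\ref{s:conc} concludes.

\section{The Model}\label{s:model}

We use the model of~\cite{zheng} with the budget normalized to $1$. The sponsor $s$ invites all of her neighbors. Agent $i$ privately knows a set $O_i$ of agents whom she can invite and a capacity $\kappa_i>0$. She invites a subset of $O_i$ and makes a contribution $c_i\in(0,\kappa_i]$. She is \emph{truthful} if she invites all of $O_i$ and contributes $\kappa_i$.

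An agent is \emph{active} if a directed path of invitations leads from $s$ to her. The \emph{network} $G$ consists of $s$, the finitely many active agents, their invitations and their contributions. It may contain cycles. We write $M=\sum_i c_i$ for the total contribution of the active agents. A \emph{unit tree} is a network that is a tree rooted at $s$ and has all contributions equal to $1$.

\begin{definition}
A \textbf{mechanism} assigns a reward $r_i(G)$ to each agent of each network $G$. Inactive agents receive $0$. The mechanism is \textbf{feasible} if always $r_i(G)\ge0$ (individual rationality) and $\sum_i r_i(G)\le1$. It is \textbf{asymptotically budget balanced} (ABB) if $\sum_i r_i(G)\to1$ as $M\to\infty$.
\end{definition}

A mechanism may use the agents' names, but it knows nothing about inactive agents.

\begin{definition}
A mechanism is \textbf{incentive compatible} (IC) if being truthful maximizes each agent's reward, whatever the others do.
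\end{definition}

\begin{definition}\label{d:sp}
In a \textbf{Sybil attack}, agent $i$ acts as a finite set $F\ni i$ of identities with positive contributions of total at most $\kappa_i$. Each identity invites a subset of $O_i\cup F$. Some identities, including $i$, are \textbf{copies}: they receive exactly those invitations from outside $F$ that $i$ receives. The others receive none from outside $F$. A mechanism is \textbf{Sybil-proof} (SP) if, whatever the others do, no attack earns $F$ more in total than $i$ earns by being truthful.
\end{definition}

Taking $F=\{i\}$ shows that SP implies IC. The case in which $i$ is the only copy is the Sybil attack of~\cite{zheng}. Further copies model their parallel attack, in the version where every inviter of $i$ invites every copy. We do not consider attacks in which different inviters are induced to invite different identities.

\begin{definition}
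The \textbf{shortfall} of a mechanism on $G$ is
\[
\Delta(G)=\sum_i\max\Big\{0,\ \frac{c_i}{M}-r_i(G)\Big\}.
\]
\end{definition}

For a feasible mechanism $0\le\Delta\le1$. If the whole budget is spent, $\Delta$ is the total variation distance between the distribution of pay and the distribution of work.

Finally, we need a way to say that agents are small. The $k$-th \emph{layer} consists of the agents at distance $k$ from $s$. Let $b_i$ be the total contribution of the agents other than $i$ in the layers up to and including that of $i$.

\begin{definition}
A network is \textbf{$p$-dispersed} if $c_i\le 1+b_i/\ln^p(b_i+2)$ for every agent $i$.
\end{definition}

For comparison, the majority assumption of~\cite{zheng} asks that $c_i\le\eta(c_s+b_i)$ for a constant $\eta$.

\section{Quota Reward Mechanism}\label{s:mech}

QRM gives each agent a \emph{quota}, and pays her only if the total contribution exceeds it. If she needs some group of invitees in order to reach her quota, she has no reason to drop them, and they can be paid in full. She receives a commission only from groups that she could afford to drop. High quotas therefore keep commissions low, and low quotas keep the number of unpaid agents low. The quotas below achieve both.

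The parameters are a virtual contribution $c_s>0$ for the sponsor, a target $n\ge0$, and a nondecreasing function $w:[c_s,\infty)\to[0,\infty)$ with $w(x)/x\to0$. Put $C=c_s+M$.

A vertex $u$ \emph{dominates} $v$ if every path from $s$ to $v$ contains $u$, and does so \emph{strictly} if $u\ne v$. Domination is the ancestor relation of a tree rooted at $s$, the \emph{dominator tree}. In Sections~\ref{s:mech} and~\ref{s:prop}, ``parent'' and ``child'' refer to this tree. Let $D_v$ be the set of vertices dominated by $v$, including $v$, and put
\[
S_v=\sum_{z\in D_v}c_z,\qquad a_v=C-S_v .
\]
Thus $a_v$ is the contribution that can be reached without $v$. We have $a_s=0$, and $a_v\ge c_s$ for every agent $v$.

The \emph{chain} of $v$ is the path $s=v_0,v_1,\dots,v_k=v$ in the dominator tree. Along a chain we write $a_l$ for $a_{v_l}$, and similarly for other quantities. The \emph{gaps} of the chain are $X_l=a_{l+1}-a_l$, and they satisfy $X_l\ge c_{v_l}>0$. For $x>a_v$ define
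\begin{equation}\label{eq:q}
q_v(x)=\prod_{l=0}^{k-1}\frac{(x-a_{l+1})^2}{(x-a_{l+1})^2+X_l^2},
\end{equation}
so that $q_s\equiv1$. Each $q_v$ is nondecreasing. The quota of an agent $v$ is
\begin{equation}\label{eq:quota}
x_v=\max\Big\{n,\ \max_{u\text{ strictly dominates }v}\big[a_u+w(a_v)\,q_u(a_v)\big]\Big\}.
\end{equation}
One may think of $w$ as an allowance of work that may go unpaid. Formula~\eqref{eq:q} divides it among branches according to the squares of their sizes, which steers it toward the places where long chains are forming. Algorithm~\ref{alg} gives the rest of the mechanism.

\begin{algorithm}[h]
\caption{Quota Reward Mechanism}\label{alg}
\KwIn{A network $G$ and parameters $c_s$, $n$, $w$}
\textit{\textbf{Quota phase}}: compute the dominator tree and the quotas $x_v$\;
Call an agent $v$ \emph{paid} if $C>x_v$\;
Call an edge $(v,v')$ of the dominator tree \emph{charged} if $v\neq s$ and $a_{v'}>x_v$\;
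\textit{\textbf{Commission phase}}: \For{each agent $v$, from the top of the tree down}{
$\beta_v=1-\big(a_v/(a_v+c_v)\big)^2$\;
$P_v=\prod(1-\beta_u)$, over the charged edges $(u,u')$ on the chain of $v$\;
$L_v=\sum S_{v'}$, over the charged edges $(v,v')$\;
$r_v=P_v\,(c_v+\beta_vL_v)/C$ if $v$ is paid, and $r_v=0$ otherwise\;
}
\KwOut{the rewards $r_v$}
\end{algorithm}

We will use an equivalent description. Every agent $z$ has a \emph{parcel} of value $c_z/C$, which travels from $s$ down her chain. On each charged edge $(u,u')$, agent $u$ keeps a fraction $\beta_u$ of what is left of it. The remainder goes to $z$ if she is paid, and back to the sponsor if she is not. The two descriptions agree because an unpaid agent $u$ has no charged edge $(u,u')$: indeed $a_{u'}<C\le x_u$.

\subsection{An Example of QRM}

Take $n=100$, $c_s=10$ and $w(x)=x^{5/6}$, and consider a path of $10^6$ agents with unit contributions. The $k$-th agent has $a_k=9+k$. For $k\le90$ the edge below her is not charged, since $a_{k+1}\le n$. For $k>90$ we have $w(a_k)>46$ and
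\[
q_{k-1}(a_k)\ge\frac{90^2}{90^2+10^2}\prod_{j\ge1}\frac{j^2}{j^2+1}=\frac{81}{82}\cdot\frac{\pi}{\sinh\pi}>\frac14 .
\]
Hence $x_k>a_{k-1}+11>a_{k+1}$, and again the edge is not charged. No commission is paid at all, and by Lemma~\ref{l:unpaid} below at least $900{,}000$ agents receive exactly $1/C$ each. With the same $c_s$, PRDM gives at least $99\%$ of the budget to the first $990$ agents.

Suppose instead that the first agent invites all the others directly. She could drop any one of them and still meet her quota of $100$, so all of her edges are charged. She keeps $21/121$ of each of their parcels, and each of them receives the rest.

\section{Properties of QRM}\label{s:prop}

We first treat the budget and the incentives, which hold for all parameters and all networks. We then bound the shortfall.

\begin{lemma}\label{l:unpaid}
If $C>n$, the unpaid agents contribute at most $w(C)$ in total.
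\end{lemma}

\begin{proof}
Let a vertex $u$ have children $u_1,\dots,u_m$. Since $S_u-S_{u_j}\ge\sum_{l\ne j}S_{u_l}$,
\[
\frac{q_{u_j}(C)}{q_u(C)}=\frac{S_{u_j}^2}{S_{u_j}^2+(S_u-S_{u_j})^2}\le\frac{S_{u_j}^2}{\sum_l S_{u_l}^2}.
\]
So $\sum_jq_{u_j}(C)\le q_u(C)$. It follows that the values $q_u(C)$ sum to at most $1$ over any set of vertices none of which dominates another.

Call $u$ \emph{marked} if $S_u\le w(C)q_u(C)$. If $v$ is unpaid, then $n<C\le x_v$, so some strict dominator $u$ of $v$ satisfies
\[
S_u=C-a_u\le w(a_v)q_u(a_v)\le w(C)q_u(C).
\]
Thus every unpaid agent lies below a topmost marked vertex. The sum of $S_u$ over the topmost marked vertices is at most $w(C)$.
\end{proof}

\begin{theorem}\label{th:budget}
QRM is feasible and asymptotically budget balanced.
\end{theorem}

\begin{proof}
The rewards consist of nonnegative pieces of the parcels, whose total value is $M/C<1$. Only the parcels of unpaid agents return anything to the sponsor. By Lemma~\ref{l:unpaid}, the total reward for $C>n$ is at least $1-(c_s+w(C))/C$, which tends to $1$.
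\end{proof}

\begin{theorem}\label{th:sp}
QRM is Sybil-proof in the sense of Definition~\ref{d:sp}, and hence incentive compatible. If an agent is paid when truthful, then every deviation or attack of hers that lowers the total contribution strictly lowers her total reward.
\end{theorem}

\begin{proof}
Fix the behavior of the agents other than $i$. Let $G$ be the network when $i$ is truthful and $\tilde G$ the network under an attack with identity set $F$. Quantities in $\tilde G$ carry a tilde. Replacing every identity by $i$ turns a path of $\tilde G$ into a walk of $G$. We call this \emph{collapsing}. It shows that $\tilde C\le C$, and that no identity is active if $i$ is inactive in $G$. So assume that $i$ is active.

\textbf{Part 1: the attack does not improve her position.} Let $V_0$ be the set of vertices reachable in $G$ without $i$. It is also the set reachable in $\tilde G$ without $F$, and its total contribution is $a_i$. Let $A$ be the set of all other vertices of $\tilde G$. It consists of the active identities and a subset of $D_i\setminus\{i\}$. A vertex $z\in A$ dominates nothing in $V_0$, so $\tilde a_z\ge a_i$.

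Let $u$ strictly dominate $i$ in $G$. By collapsing, a path of $\tilde G$ from $s$ that avoids $u$ also avoids $F$. Hence $u$ dominates all of $A$ in $\tilde G$, and $\tilde a_u=a_u$.

Now let $u\in V_0$ not dominate $i$ in $G$, and let $z\in A$. A path from $s$ to $z$ in $\tilde G$ leaves $V_0$ for the last time by entering a copy $j$. Take a simple path from $s$ to $i$ in $G$ that avoids $u$, redirect its last edge to $j$, and continue to $z$ inside $A$. This shows that $u$ does not dominate $z$.

So the chain of each $z\in A$ consists of the strict dominators of $i$ in $G$, with unchanged values $a_u$, followed by vertices of $A$. Since $\tilde a_z\ge a_i$ and the functions $w$ and $q_u$ are nondecreasing, \eqref{eq:quota} gives
\begin{equation}\label{eq:mono}
\tilde x_z\ge x_i\qquad\text{for all }z\in A.
\end{equation}
The strict dominators of $i$ keep their quotas and commission rates. If the edge into $i$ is charged in $G$, then so is every edge from her parent into $A$ in $\tilde G$. Therefore at most a fraction $P_i$ of any parcel reaches $A$.

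If $\tilde C\le x_i$, then by~\eqref{eq:mono} no identity is paid, and both claims hold. From now on assume $\tilde C>x_i$. Then $i$ is paid in $G$.

\textbf{Part 2: uncharged branches stay uncharged.} Let $h$ be a child of $i$ in $G$ such that $(i,h)$ is not charged, that is, $a_h\le x_i$. By collapsing, every path of $\tilde G$ from $s$ to $D_h$ contains $h$. If $h$ were inactive in $\tilde G$, we would have $\tilde C\le C-S_h=a_h\le x_i$. So $h$ is active. Every $z\in D_h$ can be reached from $h$ by a path inside $D_h$, and the attack does not affect this path. Hence all of $D_h$ is active, and an identity $j$ that dominates $z$ must dominate $h$. The successor $j'$ of $j$ on the chain of $z$ then dominates all of $D_h$, so
\[
\tilde a_{j'}\le\tilde C-S_h\le a_h\le x_i\le\tilde x_j .
\]
The edge $(j,j')$ is not charged. The identities thus receive nothing from the parcels of $D_h$.

\textbf{Part 3: the total reward.} Let $H=S_i-c_i-L_i$ be the contribution of the branches treated in Part~2. Let $c\le c_i$ be the contribution of the active identities, and $L\le L_i$ that of the remaining agents of $A$. Then $\tilde C=a_i+H+c+L$.

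Consider the parcel of one of these remaining agents. Let $j_1,\dots,j_m$ be the identities on her chain, in order, and let $\sigma_k$ be the contribution of the first $k$ of them. Since $\tilde a_{j_k}\ge a_i+\sigma_{k-1}$,
\[
\prod_{k=1}^m(1-\tilde\beta_{j_k})\ge\prod_{k=1}^m\Big(\frac{a_i+\sigma_{k-1}}{a_i+\sigma_k}\Big)^2\ge\Big(\frac{a_i}{a_i+c_i}\Big)^2=1-\beta_i .
\]
So the identities keep at most a fraction $\beta_i$ of the part of this parcel that reaches $A$. Of their own parcels they keep at most all that reaches $A$. Their total reward is therefore at most $P_if(c,L)$, where
\[
f(c,L)=\frac{c+\beta_iL}{a_i+H+c+L}.
\]
The truthful reward is $P_if(c_i,L_i)$, and $P_i>0$. The function $f$ is strictly increasing in $c$, because $f<1$. The function $f(c_i,L)$ is strictly increasing in $L$, because $\beta_i>c_i/(a_i+c_i)$. Hence $f(c,L)\le f(c_i,L_i)$, with equality only if $\tilde C=C$.
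\end{proof}

We turn to the shortfall. Lemma~\ref{l:unpaid} says that few agents are unpaid, so it remains to show that few edges on any chain are charged. Fix a chain $v_0,\dots,v_T$ and define $Q$ on $(0,a_T]$ by
\[
Q(x)=q_t(x)\qquad\text{for }a_t<x\le a_{t+1}.
\]
Lemma~\ref{l:int} shows that $Q$ is rarely small, and Lemma~\ref{l:charged} shows that it is small across a short charged gap. Lemma~\ref{l:int} is a relative of the exponential integrability of the Marcinkiewicz integral~\cite{zygmund}, and we prove it directly.

\begin{lemma}\label{l:int}
For every chain and every $0<y\le a_T$, we have $\int_0^yQ(x)^{-1/5}\,dx\le12y$.
\end{lemma}

\begin{proof}
Define functions $f_T,\dots,f_0$ on $(0,\infty)$ as follows. Let $f_T\equiv0$. For $k<T$, let $f_k=1$ on $(0,X_k]$ and
\[
f_k(X_k+z)=\varphi_k(z)f_{k+1}(z),\qquad\varphi_k(z)=(1+X_k^2/z^2)^{1/5},\qquad z>0.
\]
By~\eqref{eq:q}, $f_0=Q^{-1/5}$ on $(0,a_T]$. We show by downward induction on $k$ that $\int_0^yf_k\le12y$ for all $y>0$. This is clear if $k=T$ or $y\le X_k$.

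Let $y=X_k+y'$ with $y'>0$. As $\varphi_k$ is decreasing, each set $\{\varphi_k>\lambda\}$ is an interval starting at $0$. Apply the induction hypothesis to its intersection with $(0,y')$ and integrate over $\lambda>0$. This gives
\[
\int_0^{y'}\varphi_kf_{k+1}\le12\int_0^{y'}\varphi_k\le12(y'+JX_k),\qquad J=\int_0^\infty\big[(1+z^{-2})^{1/5}-1\big]dz .
\]
Integration by parts and the substitution $u=1/z$ yield
\[
J=\frac25\int_0^\infty(1+u^2)^{-4/5}du=\frac{\Gamma(1/2)\,\Gamma(3/10)}{5\,\Gamma(4/5)}=0.910\ldots<\frac{11}{12}.
\]
Hence $\int_0^yf_k\le X_k+12y'+11X_k=12y$.
\end{proof}

\begin{lemma}\label{l:charged}
If the edge $(v_t,v_{t+1})$ is charged and $X_t\le a_t$, then $w(a_t)\,q_t(a_{t+1})\le24X_t$.
\end{lemma}

\begin{proof}
Let $l$ be the largest index with $a_t-a_l\ge X_t$. It exists because $a_0=0$, and $l<t$. Since the edge is charged, \eqref{eq:quota} gives
\begin{equation}\label{eq:c1}
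w(a_t)\,q_l(a_t)<a_{t+1}-a_l .
\end{equation}
We use twice the inequality $\frac{y^2}{y^2+z^2}\le\frac32\cdot\frac{y}{y+z}$ for $y,z>0$. First, for $x>a_l$,
\[
\frac{d}{dx}\ln q_l(x)=\sum_{k<l}\frac{2}{x-a_{k+1}}\cdot\frac{X_k^2}{(x-a_{k+1})^2+X_k^2}
\le3\sum_{k<l}\Big(\frac1{x-a_{k+1}}-\frac1{x-a_k}\Big)\le\frac3{x-a_l}.
\]
As $a_{t+1}-a_l\le2(a_t-a_l)$, it follows that
\begin{equation}\label{eq:c2}
q_l(a_{t+1})\le8\,q_l(a_t).
\end{equation}
Second, the choice of $l$ gives $a_{t+1}-a_{l+1}<2X_t$. All factors in~\eqref{eq:q} are at most $1$, so
\begin{equation}\label{eq:c3}
\frac{q_t(a_{t+1})}{q_l(a_{t+1})}\le\frac{(a_{t+1}-a_{l+1})^2}{(a_{t+1}-a_{l+1})^2+X_l^2}\le\frac32\cdot\frac{a_{t+1}-a_{l+1}}{a_{t+1}-a_l}\le\frac{3X_t}{a_{t+1}-a_l}.
\end{equation}
Combining \eqref{eq:c1}, \eqref{eq:c2} and~\eqref{eq:c3} proves the lemma.
\end{proof}

\begin{lemma}\label{l:price}
Let $w>0$, and let $g$ be nondecreasing with $c_v\le g(a_v)$ for every agent $v$. Then $P_v\ge1-\delta$ for every agent $v$, where
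\begin{equation}\label{eq:delta}
\delta=2\sum_m\frac{g(2m)}{m}+96\sum_{m>n/2}\Big(\frac{g(2m)}{w(m)}\Big)^{1/5}
\end{equation}
and $m$ ranges over $\{c_s,2c_s,4c_s,\dots\}$.
\end{lemma}

\begin{proof}
Fix $m$, and consider the charged edges $(v_t,v_{t+1})$ on the chain of $v$ with $m\le a_t<2m$. For each of them, $c_{v_t}\le g(2m)$ and $\beta_{v_t}\le2c_{v_t}/m$. At most one has $a_{t+1}\ge2m$, and its commission rate is at most $2g(2m)/m$.

Each of the others satisfies $n<a_{t+1}<2m$. So they exist only if $m>n/2$, and they have $X_t<m\le a_t$. By Lemma~\ref{l:charged}, $Q\le24X_t/w(m)$ on $(a_t,a_{t+1}]$. Using $24^{1/5}<2$ and $X_t\ge c_{v_t}$, we get
\[
\int_{a_t}^{a_{t+1}}Q^{-1/5}\ge\frac12X_t^{4/5}w(m)^{1/5}\ge\frac{c_{v_t}}2\Big(\frac{w(m)}{g(2m)}\Big)^{1/5}.
\]
These intervals are disjoint and lie in $(0,2m)$, so by Lemma~\ref{l:int} the integrals sum to at most $24m$. The corresponding contributions sum to at most $48m\,(g(2m)/w(m))^{1/5}$, and the commission rates to at most $96\,(g(2m)/w(m))^{1/5}$. Now sum over $m$ and use $\prod(1-\beta)\ge1-\sum\beta$.
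\end{proof}

\begin{theorem}\label{th:fair}
Run QRM with target $n\ge1$ and $c_s=\sqrt n$.
\begin{enumerate}
\item[(a)] Let $w(x)=x^{5/6}$. On every network with all contributions at most $1$ and $M\ge n$,
\[
\Delta\le1000\,n^{-1/6}.
\]
Moreover, outside a set of agents of total contribution at most $C^{5/6}$, every agent $v$ receives at least $(1-1000\,n^{-1/6})\,c_v/M$.
\item[(b)] Let $p>5$, $n\ge e^{2p}$, $\gamma=(p-5)/6$ and $w(x)=x/\ln^\gamma x$. On every $p$-dispersed network with $M\ge n$, we have $\Delta=O(\ln^{-\gamma}n)$, with a constant that depends only on $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
With $\delta$ as in Lemma~\ref{l:price}, every paid agent receives at least $(1-\delta)c_v/C$. Since $\Delta=1-\sum_v\min\{r_v,c_v/M\}$, Lemma~\ref{l:unpaid} gives
\begin{equation}\label{eq:short}
\Delta\le\delta+\frac{c_s+w(C)}{C}.
\end{equation}

For (a), take $g\equiv1$. Then
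\[
\delta\le\frac4{\sqrt n}+\frac{96\,(n/2)^{-1/6}}{1-2^{-1/6}}\le992\,n^{-1/6}.
\]
Both $c_s/C$ and $w(C)/C$ are at most $n^{-1/6}$, and the two claims follow.

For (b), an agent $v$ dominates no other agent in the layers up to her own, so $b_v\le a_v$. The function $x/\ln^px$ is nondecreasing for $x\ge e^p$. We may therefore take $g(x)=K_p\,x/\ln^px$ on $[c_s,\infty)$, for a constant $K_p$. The first sum in~\eqref{eq:delta} is $O(\ln^{1-p}n)$. Since $(p-\gamma)/5=1+\gamma$, the terms of the second sum are $O(\ln^{-1-\gamma}m)$, and they add up to $O(\ln^{-\gamma}n)$. The last term of~\eqref{eq:short} is also $O(\ln^{-\gamma}n)$.
\end{proof}

QRM pays nothing to agents who miss their quotas, and so pays nobody when $C\le n$. This is easily softened. With $n=0$ and $w\equiv0$ every agent is paid, and Theorems~\ref{th:budget} and~\ref{th:sp} still apply. Distribute a fraction $\theta>0$ of the budget in that way and the rest as in Theorem~\ref{th:fair}. The mixture is feasible, ABB and SP. It gives every active agent a positive reward, and strictly punishes every deviation that lowers the total contribution. The bounds on the shortfall increase by at most $\theta$.

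\section{Discussion}\label{s:disc}

Theorem~\ref{th:fair} leaves out a few agents, requires agents to be small, and converges slowly. We now show that each of these features is necessary in some form, even without Sybil-proofness. For a tree $G$ and an agent $v$, let $G[v]$ be the tree that results when $v$ invites nobody.

\begin{lemma}\label{l:spine}
Consider a feasible IC mechanism, a tree $G$, and distinct agents $v_0,\dots,v_T$ on one path from the sponsor. Then $\sum_tr_{v_t}(G[v_t])\le1$. If $G$ is a unit tree and $\Delta\le\varepsilon$ on all unit trees with at least $n$ agents, then this sum is at most $\varepsilon$.
\end{lemma}

\begin{proof}
Call the sum $\Sigma$. IC gives $r_{v_t}(G)\ge r_{v_t}(G[v_t])$, so $\Sigma\le1$. For the second claim, let the deepest $v_t$ invite $k$ new unit agents. This changes none of the trees $G[v_t]$, so the new agents receive at most $1-\Sigma$ in total. Their proportional share tends to $1$ as $k\to\infty$, and hence $\varepsilon\ge\Sigma$.
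\end{proof}

\begin{proposition}\label{pr:all}
Under any feasible IC mechanism, for infinitely many $m$ the last agent of the unit path $s,1,\dots,m$ receives less than $1/(m\ln m)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:spine} these rewards sum to at most $1$, whereas $\sum_{m\ge2}1/(m\ln m)$ diverges.
\end{proof}

The next result shows that the exponent $p>5$ in Theorem~\ref{th:fair}(b) cannot be lowered to $1$. It also shows that the majority assumption is not enough, whatever its constant.

\begin{proposition}\label{pr:big}
For every feasible IC mechanism and all $n,\eta>0$, there is a $1$-dispersed tree with $M\ge n$, with $c_v\le\eta b_v$ for all agents $v$, and with $\Delta\ge1-\eta$.
\end{proposition}

\begin{proof}
Fix $R\ge\max\{3,n,2/\eta,e^{1/\eta}\}$. Layer $k$ consists of $m_k=1+\lceil(k+1)\ln R\rceil$ agents, each contributing $R^k/m_k$. In $G_1$ the sponsor invites layer $1$. Let $u_k$ be a best-paid agent of layer $k$ in $G_k$, with reward $\rho_k$. Obtain $G_{k+1}$ by letting $u_k$ invite layer $k+1$.

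An agent $v$ in layer $k$ has $b_v\ge(m_k-1)c_v$ and $b_v+2\le R^{k+1}$. So $c_v\le b_v/\ln(b_v+2)$ and $c_v\le\eta b_v$. By Lemma~\ref{l:spine}, $\sum_k\rho_k\le1$. As $\sum_k1/m_k$ diverges, some $k$ has $m_k\rho_k\le\eta/2$. The last layer of that $G_k$ has proportional share at least $1-1/R$ and receives at most $\eta/2$.
\end{proof}

We now bound the rate. Let $\alpha^*=0.7364\ldots$ be the root of $\sin(\pi\alpha)=\alpha$ in $(1/2,1)$.

\begin{theorem}\label{th:lower}
For each $\alpha<\alpha^*$ there is $\kappa>0$ such that, for every integer $n\ge1$, every feasible IC mechanism has $\Delta\ge\kappa\,n^{\alpha-1}$ on some unit tree with at least $n$ agents.
\end{theorem}

The proof grows a random tree along one path. By Lemma~\ref{l:spine}, the mechanism can rarely afford to pay the leaf at which the tree is about to grow. We arrange that the path takes about $n^\alpha$ steps while the tree has size about $n$, and that the growing leaf is hidden among at least about $n^\alpha$ others. The construction resembles regenerative tree growth~\cite{pw}. Caraceni, Curien and Stephenson~\cite{ccs} compute the dimension of a different measure on the leaves of a random tree, and Lemma~\ref{l:hide} is a statement of the same kind.

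We may assume $1/2\le\alpha<\alpha^*$, so that $\sin(\pi\alpha)>\alpha$. All constants below depend only on $\alpha$. Define positive numbers $\nu_k$, $U_k$, $h_k$ for $k\ge1$ by
\[
\sum_k\nu_kz^k=1-(1-z)^\alpha,\qquad\sum_kU_kz^{k-1}=(1-z)^{-\alpha},\qquad h_k=U_k/\nu_k .
\]
Then $\sum_k\nu_k=1$, and
\[
\nu_k\sim\frac{\alpha\,k^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad U_k\sim\frac{k^{\alpha-1}}{\Gamma(\alpha)},\qquad h_k\sim\text{const}\cdot k^{2\alpha}.
\]

A \emph{shape} $\tau$ is a finite rooted ordered tree in which every vertex has $0$ or $2$ children. Let $|\tau|$ be its number of leaves. The \emph{side trees} of a leaf $v$ are the subtrees hanging off the path from the root to $v$. By recursion on $|\tau|$, define
\[
y(\tau,v)=\prod_{\text{side trees }\sigma\text{ of }v}\frac{\nu(\sigma)}2,\qquad Y(\tau)=\sum_{\text{leaves }v}y(\tau,v),\qquad\nu(\tau)=\frac{Y(\tau)}{h_{|\tau|}}.
\]
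A pair $(\tau,v)$ is the same thing as a sequence of side trees, each placed to the left or to the right. Since $\sum_{t\ge0}(\sum_k\nu_kz^k)^t=(1-z)^{-\alpha}$, induction on $k$ gives
\begin{equation}\label{eq:U}
\sum_{|\tau|=k}Y(\tau)=U_k,\qquad\sum_{|\tau|=k}\nu(\tau)=\nu_k .
\end{equation}
In particular, $\nu$ is a probability distribution on shapes.

Let $\tau_0$ be a single leaf $v_0$. Obtain $\tau_t$ from $\tau_{t-1}$ by giving $v_{t-1}$ two children in random order: a leaf $v_t$, and the root of an independent sample from $\nu$. If $v$ is a leaf of depth $t$ in $\tau$, then $(\tau_t,v_t)=(\tau,v)$ with probability $y(\tau,v)$. Put $\mu(\tau,v)=y(\tau,v)/Y(\tau)$. This measures how strongly the shape points to $v$ as its growing leaf.

\begin{lemma}\label{l:hide}
There are constants $\lambda>0$ and $K$ such that $\mathbb E\big[(|\tau_t|^\alpha\mu(\tau_t,v_t))^\lambda\big]\le K$ for all $t$.
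\end{lemma}

\begin{proof}
Let the root of $\tau$ have subtrees $\tau'$ and $\tau''$, with $v$ in $\tau'$. Then $Y(\tau)=\frac12\nu(\tau')\nu(\tau'')(h_{|\tau'|}+h_{|\tau''|})$ and $y(\tau,v)=\frac12\nu(\tau'')y(\tau',v)$. Hence
\[
\mu(\tau,v)=\mu(\tau',v)\,\frac{h_{|\tau'|}}{h_{|\tau'|}+h_{|\tau''|}}.
\]
Fix $t$, and let $Z_1,\dots,Z_t$ be the sizes of the side trees of $v_t$, read from $v_t$ upward. They are independent with law $(\nu_k)$. With $N_j=1+Z_1+\dots+Z_j$,
\begin{equation}\label{eq:prod}
\big(|\tau_t|^\alpha\mu(\tau_t,v_t)\big)^\lambda=\prod_{j=1}^t\Big(1+\frac{Z_j}{N_{j-1}}\Big)^{\alpha\lambda}\Big(1+\frac{h_{Z_j}}{h_{N_{j-1}}}\Big)^{-\lambda}.
\end{equation}
Let $\psi(N)$ be the expectation of the $j$-th factor given $N_{j-1}=N$. For $0<\lambda\le1/2$ we claim that, as $N\to\infty$,
\[
N^\alpha(\psi(N)-1)\to\frac{\alpha\,I(\lambda)}{\Gamma(1-\alpha)},\qquad
I(\lambda)=\int_0^\infty\Big[\frac{(1+u)^{\alpha\lambda}}{(1+u^{2\alpha})^\lambda}-1\Big]\frac{du}{u^{1+\alpha}}.
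\]
To see this, write $u=k/N$ for a value $k$ of $Z_j$. Uniformly in $k$ and $N$, we have $h_k/h_N=O(u^{2\alpha})$ and $N^\alpha\nu_k=O(u^{-1-\alpha}/N)$. The factor minus $1$ is $O(u)$ for $u\le1$ and $O(u^{\alpha/2})$ for $u\ge1$. So the left side is a Riemann sum dominated by a multiple of the decreasing integrable function $\min\{u^{-\alpha},u^{-1-\alpha/2}\}$. The claim follows from the asymptotics of $\nu_k$ and $h_k$.

We have $I(0)=0$. Differentiate under the integral sign, and apply $\int_0^\infty u^{-1-a}\ln(1+u)\,du=\pi/(a\sin\pi a)$ with $a=\alpha$ and, after substituting $z=u^{2\alpha}$, with $a=1/2$. This gives
\[
I'(0)=\int_0^\infty\frac{\alpha\ln(1+u)-\ln(1+u^{2\alpha})}{u^{1+\alpha}}\,du=\frac{\pi}{\sin\pi\alpha}-\frac\pi\alpha<0 .
\]
Fix $\lambda\in(0,1/2]$ with $I(\lambda)<0$, and an integer $N^*$ with $\psi(N)\le1$ for all $N>N^*$. For every $N$ we have $\psi(N)\le K_0$, where $K_0=\sum_k\nu_k(1+k)^{\alpha/2}<\infty$. Since $N_{j-1}\ge j$, successive conditioning bounds the expectation of~\eqref{eq:prod} by $K_0^{N^*}$.
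\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $\varepsilon$ be the supremum of $\Delta$ over unit trees with at least $n$ agents. It suffices to show that $\varepsilon=\Omega(n^{\alpha-1})$.

\textbf{Part 1: typical times.} For $Z$ with law $(\nu_k)$ and $x\ge1$, we have $\Pr(Z\ge x)=\Omega(x^{-\alpha})$ and $\mathbb E\min\{1,Z/x\}=O(x^{-\alpha})$. By the first estimate, there is a constant $A_1$ such that $T=\lceil A_1n^\alpha\rceil$ satisfies $\Pr(|\tau_T|<n)\le1/8$. By the second, there is an integer constant $A_2$ with
\[
\Pr(|\tau_{2T}|>A_2n)\le2T\,\mathbb E\min\{1,Z/(A_2n)\}\le1/8.
\]
By Lemma~\ref{l:hide} and Markov's inequality, there is a constant $A_3$ with $\Pr(|\tau_t|^\alpha\mu(\tau_t,v_t)>A_3)\le1/4$ for all $t$. Call a time $t$ \emph{typical} if
\[
n\le|\tau_t|\le A_2n\qquad\text{and}\qquad\mu(\tau_t,v_t)\le A_3n^{-\alpha}.
\]
Each $t\in(T,2T]$ is typical with probability at least $1/2$. So the expected number of typical times is at least $T/2$.

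\textbf{Part 2: removing the names.} Put $\Lambda=2A_2n$. A shape with $|\tau|\le A_2n$ has fewer than $\Lambda$ vertices. Turn it into a unit tree by letting the sponsor invite its root and naming its vertices by a uniformly random injection into $\{1,\dots,\Lambda\}$. Let $\bar r(\tau,v)$ be the expected reward of $v$, and call a leaf $v$ \emph{poor} if $\bar r(\tau,v)<1/(2\Lambda)$. Every proportional share is at least $1/\Lambda$, so each poor leaf adds at least $1/(2\Lambda)$ to the expected shortfall. A shape with $n\le|\tau|\le A_2n$ therefore has at most $2\varepsilon\Lambda$ poor leaves.

\textbf{Part 3: counting.} A pair $(\tau,v)$ occurs in the process with probability $Y(\tau)\mu(\tau,v)$. By~\eqref{eq:U}, the expected number of typical times at which $v_t$ is poor in $\tau_t$ is at most
\[
\sum_{n\le|\tau|\le A_2n}Y(\tau)\cdot2\varepsilon\Lambda\cdot A_3n^{-\alpha}\le2\varepsilon\Lambda A_3n^{-\alpha}\sum_{k\le A_2n}U_k=O(\varepsilon n).
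\]
To count the other typical times, fix a run of the process and let $t^*$ be the last time with $|\tau_{t^*}|\le A_2n$. For $t\le t^*$ we have $\tau_{t^*}[v_t]=\tau_t$, and a uniformly random naming of $\tau_{t^*}$ restricts to one of $\tau_t$. Averaging Lemma~\ref{l:spine} over the namings gives $\sum_{t\le t^*}\bar r(\tau_t,v_t)\le\varepsilon$. So there are at most $2\varepsilon\Lambda$ typical times at which $v_t$ is not poor.

Altogether $T/2=O(\varepsilon n)$, that is, $\varepsilon=\Omega(n^{\alpha-1})$.
\end{proof}

\section{Conclusion}\label{s:conc}

A fixed budget and a dominant incentive to invite do not force a pyramid when the crowd is large and its members are small. With suitable quotas, almost all work is paid at almost the proportional rate, whatever the structure of the network. For contributions at most $1$, a shortfall of $\varepsilon$ can be guaranteed on all networks above a total contribution of order $\varepsilon^{-6}$, and every feasible IC mechanism needs a threshold of order at least $\varepsilon^{-3.79}$.

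We have not determined the optimal exponent, nor the critical dispersion $p$, which lies between $1$ and $5$. The constant in Theorem~\ref{th:fair}(a) is large and has not been optimized, so that worst-case bound is of asymptotic interest only. It also remains open whether such guarantees can survive collusion, or attacks in which different inviters invite different identities.

\begin{thebibliography}{99}
\bibitem{ccs} A.~Caraceni, N.~Curien and R.~Stephenson. Where do (random) trees grow leaves? arXiv:2401.07891, 2024.
\bibitem{chen} H.~Chen, X.~Deng, Y.~Wang, Y.~Wu and D.~Zhao. Sybil-proof diffusion auction in social networks. In \emph{AAMAS}, 2023.
\bibitem{dm} J.~R. Douceur and T.~Moscibroda. Lottery trees: motivational deployment of networked systems. In \emph{SIGCOMM}, 2007.
\bibitem{df} F.~A. Drucker and L.~K. Fleischer. Simpler Sybil-proof mechanisms for multi-level marketing. In \emph{EC}, 2012.
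\bibitem{emek} Y.~Emek, R.~Karidi, M.~Tennenholtz and A.~Zohar. Mechanisms for multi-level marketing. In \emph{EC}, 2011.
\bibitem{gu} S.~Gu, Y.~Zhang, Y.~Zhao and D.~Zhao. A redistribution framework for diffusion auctions. arXiv:2303.03075, 2023.
\bibitem{lv} Y.~Lv and T.~Moscibroda. Fair and resilient incentive tree mechanisms. \emph{Distributed Computing}, 29(1):1--16, 2016.
\bibitem{pickard} G.~Pickard, W.~Pan, I.~Rahwan, M.~Cebrian, R.~Crane, A.~Madan and A.~Pentland. Time-critical social mobilization. \emph{Science}, 334(6055):509--512, 2011.
\bibitem{pw} J.~Pitman and M.~Winkel. Regenerative tree growth: binary self-similar continuum random trees and Poisson--Dirichlet compositions. arXiv:0803.3098, 2008.
\bibitem{shi} H.~Shi, Y.~Zhang, Z.~Si, L.~Wang and D.~Zhao. Maximal information propagation with budgets. In \emph{ECAI}, 2020.
\bibitem{zmj} D.~Zhao, H.~Ma and X.~Ji. Generalized lottery trees: budget-consistent incentive tree mechanisms for crowdsourcing. arXiv:1812.09433, 2018.
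\bibitem{zheng} J.~Zheng, X.~Ge, B.~Li and D.~Zhao. Sybil-proof mechanism for information propagation with budgets. arXiv:2405.14293, 2024.
\bibitem{zygmund} A.~Zygmund. On certain lemmas of Marcinkiewicz and Carleson. \emph{Journal of Approximation Theory}, 2:249--257, 1969.
\end{thebibliography}

\end{document}
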